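\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A short proof of Gaussian efficiency for betting on a bounded mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $[0,1]$-valued observations with a constant conditional mean,
Martinez-Taboada and Ramdas proved that their GE-betting confidence set is an
interval, is valid at every sample size, and has, for iid data, the same
limiting width as the normal interval almost surely. We give a short,
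self-contained proof of this theorem. We stop as soon as the normal quantile
of relative wealth leaves the band $(-\log^2n,\log^2n)$. Inside the band, a
Taylor expansion is automatically valid. Outside it, a tangent-line
inequality for the normal cdf shows that the decision of the test will not be
reversed. The only concentration tool is the Azuma--Hoeffding inequality. The
argument also strengthens the theorem: both endpoints lie within
$O(\log^5n/n)$ of the normal endpoints almost surely, with or without
external randomization.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A good confidence interval for a bounded mean should cover at every sample
size and, in large samples, be no wider than the central limit theorem
suggests. Intervals based on betting have the first property even under
martingale dependence \citep{waudby2024}. \citet{martinez2026} obtained the
second as well, with a strategy that they call \emph{Gaussian-efficient
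betting}, or GE-betting. This note gives a simpler proof of their main result,
Theorem~5.1 of that paper.

\paragraph{The GE-betting interval.}
Fix a horizon $n$, a level $\delta\in(0,1)$, and a constant $c\in(0,1]$. Let
$\Phi$ and $\phi$ be the standard normal cdf and density, and put
$z=\Phi^{-1}(1-\delta/2)>0$ and $\gamma(p)=\phi\{\Phi^{-1}(p)\}$, with
$\gamma(0)=\gamma(1)=0$. From $X_1,\ldots,X_n\in[0,1]$, form
\[
 \widehat\mu_t=\frac{1/2+\sum_{j\le t}X_j}{t+1},\qquad
 \widehat v_t=\frac{1/4+\sum_{j\le t}(X_j-\widehat\mu_{j-1})^2}{t+1},\qquad
 r_i=n-i+1,\qquad s_i=\sqrt{r_i\widehat v_{i-1}}.
\]
We measure wealth in units of the rejection threshold $2/\delta$. For a
candidate mean $m\in[0,1]$, this \emph{relative wealth} $p_i=p_i(m)$ starts at
$p_0=\delta/2$ and follows
\begin{equation}\label{eq:update}
 p_i=\min\{1,\;p_{i-1}+b_i(X_i-m)\},\qquad
 b_i=\min\left\{\frac{\gamma(p_{i-1})}{s_i},\frac{c\,p_{i-1}}m\right\}.
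\end{equation}
The second entry of $b_i$ is the \emph{cap}. It keeps $p_i$ nonnegative and
is omitted when $m=0$. The states $0$ and $1$ are absorbing. Let
$p_i^+(m)=p_i(m)$, and let $p_i^-(m)$ be the same process for the reflected
data $1-X_i$ and the candidate $1-m$. Reflection does not change
$\widehat v_t$, so $p_i^\pm=(\delta/2)K_i^\pm$ in the notation of
\citet{martinez2026}. For thresholds $u_+,u_-\in(0,1]$, the confidence set is
\[
 \mathcal I_n(u_+,u_-)=\{m\in[0,1]:p_n^+(m)<u_+,\ p_n^-(m)<u_-\}.
\]
The deterministic version is $\mathcal I_n=\mathcal I_n(1,1)$. The randomized
version is $\mathcal I_n(U_+,U_-)$, where each $U_\pm$ is uniform on $(0,1)$
and independent of the data.

\paragraph{The difficulty.}
Coverage and interval geometry are quick to prove. The work lies in the width.
The strategy is designed so that $\sqrt{n-i}\,\Phi^{-1}(p_i)$ imitates a
random walk, but the imitation breaks down near the horizon, where the betting
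fractions become large and the cap may bind. These rounds cannot be ignored,
because deterministic rejection requires $p_n$ to equal one exactly. Moreover,
each horizon has its own wealth process, so an almost-sure statement calls for
error probabilities that are summable in $n$.

\paragraph{Our contributions.}
The original proof \citep[Appendix~E.1.1]{martinez2026} follows
$q_i=\Phi^{-1}(p_i)$ until a fixed time, about $\sqrt n\log^8n$ rounds before
the horizon, and then analyzes the final block on a different scale. Two
changes remove most of that work.

First, we follow $q_i$ only until it leaves the band $(-\log^2n,\log^2n)$. At
the fixed time of the original proof, $|q_i|$ is typically polynomially large,
and a bootstrap argument is needed to show that the Taylor expansion survives
that long. For us, leaving the band is the desired outcome, so there is no
exit to rule out. The whole tracking error is bounded by a single application
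of the Azuma--Hoeffding inequality.

Second, we observe that the wealth update moves along a tangent line of
$\Phi$. Since $\Phi$ is convex on the negative half-line and concave on the
positive one, the nonlinearity of the update pushes $q_i$ away from zero. This
holds for large steps and for capped bets, and it reduces the rounds after the
exit to a bound on one sum. It replaces the two log-tail transforms, the
two-sided Mills estimates, the dyadic decomposition into downcrossings, and
the overshoot bounds of the original proof.

The shorter argument also gives more. The endpoint error improves from
$o(n^{-1/2})$ to $O(\log^5n/n)$, and the randomized interval has the same
expansion as the deterministic one.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and identifies what we take
from it. Section~\ref{sec:background} records the concentration inequality.
Section~\ref{sec:main} states the theorem and its two ingredients, and
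Section~\ref{sec:conclusion} comments on scope. Appendix~\ref{app:proofs}
contains complete proofs.

\section{Related work}
\label{sec:related}

\paragraph{Betting and efficient intervals.}
GE-betting builds on the variance-adaptive intervals of \citet{waudby2024} and
the target-recalculating bets of \citet{voracek2025}. Its randomized threshold
is due to \citet{ramdas2026randomized}. The Gaussian width is also attained by
the intervals of \citet{austern2022} and \citet{orabona2027}, and by Gaffke's
interval \citep{ming2026}, all designed for independent observations.
\citet{ramdas2026unbounded} attain it for unbounded data while keeping
martingale validity, using a supermartingale given by an explicit Gaussian
formula. These results concern other procedures. For the recursion
\eqref{eq:update}, the only earlier efficiency proof that we know is the
original one.

\paragraph{Ideas retained from the original proof.}
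Several ideas below come from \citet{martinez2026}: the transform $\Phi^{-1}$
with its second-order cancellation, the use of one favorable late observation
to reach the threshold exactly, and the passage from a grid of candidates to
the endpoints. Our finite-sample argument is essentially theirs, with
monotonicity in wealth obtained as in the proof of their Proposition~6.4. We
prove everything that we use.

\paragraph{Stopped processes.}
Bounding the size and conditional mean of the increments up to an exit time,
and then applying a martingale inequality, is the standard pattern of the
differential equation method \citep{wormald1995,warnke2019}. Our exit time can
also be read as stochastic curtailment \citep{lan1982}, in which a test is
stopped once its conditional rejection probability is close to zero or one.
Here the stopping occurs only in the analysis.

\section{Background}
\label{sec:background}

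Let $(\mathcal F_i)$ be a filtration, and write
$\E_{i-1}=\E(\,\cdot\mid\mathcal F_{i-1})$. Throughout, $L=\log n$. The
Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} states that
martingale differences $\xi_i$ with deterministic bounds $|\xi_i|\le d_i$
satisfy $\Pb\{|\sum_i\xi_i|>x\}\le2\exp\{-x^2/(2\sum_id_i^2)\}$ for $x>0$. We
use it mostly in the following form, which holds for all blocks of rounds at
once and therefore allows random endpoints.

\begin{lemma}[Block sums]\label{lem:azuma}
Let $D_1,\ldots,D_n$ be adapted, with $|D_i|\le d_i$ and
$|\E_{i-1}D_i|\le e_i$ for constants $d_i,e_i$. With probability at least
$1-2n^2e^{-L^2/8}$,
\[
 \Big|\sum_{s<i\le t}D_i\Big|
 \le\sum_{s<i\le t}e_i+L\Big(\sum_{s<i\le t}d_i^2\Big)^{1/2}
 \qquad\text{for all }0\le s\le t\le n.
\]
\end{lemma}

\begin{proof}
Apply the Azuma--Hoeffding inequality to $D_i-\E_{i-1}D_i$, which is bounded
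by $2d_i$, on each of the at most $n^2$ nonempty blocks.
\end{proof}

\section{Gaussian efficiency through an exit time}
\label{sec:main}

\subsection{Validity and Gaussian efficiency}

Parts (i) and (ii) below, together with \eqref{eq:width}, are Theorem~5.1 of
\citet{martinez2026}. As in that paper, the empty set counts as an interval.

\begin{theorem}[Guarantees for GE-betting, with a rate]\label{thm:main}
Let $\delta\in(0,1)$ and $c\in(0,1]$.
\begin{enumerate}
\item[(i)] For all data in $[0,1]^n$ and all $u_+,u_-\in(0,1]$, the set
$\mathcal I_n(u_+,u_-)$ is an interval.
\item[(ii)] If the $X_i\in[0,1]$ are adapted and $\E_{i-1}X_i=\mu$ for every
$i$, then each of $\mathcal I_n$ and $\mathcal I_n(U_+,U_-)$ contains $\mu$
with probability at least $1-\delta$.
\item[(iii)] If the $X_i\in[0,1]$ are iid with mean $\mu\in(0,1)$ and variance
$\sigma^2>0$, then almost surely $\mathcal I_n$ is eventually nonempty and its
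endpoints are
\[
 \bar X_n\pm\frac{\sigma z}{\sqrt n}+O\left(\frac{\log^5n}{n}\right),
\]
where the implied constant may be random. In particular,
\begin{equation}\label{eq:width}
 \frac{\sqrt n}{2\sigma}\operatorname{len}(\mathcal I_n)
 \xrightarrow{\mathrm{a.s.}}z.
\end{equation}
The same is true of $\mathcal I_n(U_+,U_-)$, whether or not the uniforms are
redrawn for each $n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{proof:main} proves the theorem. Part (iii) rests on a calculus
lemma about one round and a proposition about one candidate mean.

\subsection{One round on the quantile scale}

If $p_{i-1}=\Phi(q)$, then before truncation at one the update
\eqref{eq:update} has the form $\Phi(q)+\phi(q)a$. This is the tangent line of
$\Phi$ at $q$, evaluated at $q+a$.

\begin{lemma}[Tangent steps]\label{lem:step}
Let $q,a\in\mathbb R$ and $p'=\Phi(q)+\phi(q)a$.
\begin{enumerate}
\item[(a)] If $B\ge1$, $|q|\le B$, and $|a|\le1/(5B)$, then $0<p'<1$ and, with
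an absolute implied constant,
\[
 \Phi^{-1}(p')=q+a+\tfrac12qa^2+O(B^2|a|^3).
\]
\item[(b)] If $q$ and $q+a$ are both nonnegative, then $p'\ge\Phi(q+a)$. If
both are nonpositive, then $p'\le\Phi(q+a)$.
\item[(c)] If $q>0$ and $a\ge1/q$, then $p'\ge1$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{proof:step} for the proof. We use (a) inside the band, (b)
after the exit, and (c) to reach the threshold.

\subsection{The decision at one candidate mean}

Let $m_n^*=\bar X_n-\sigma z/\sqrt n$ be the lower endpoint of the normal
interval. The next result says that betting and the $z$-test agree unless $m$
is extremely close to $m_n^*$. In it, $w_i$ plays the role of
$\sigma/\sqrt{\widehat v_{i-1}}$.

\begin{proposition}[Agreement with the $z$-test]\label{prop:decision}
Let the $X_i$ be as in Theorem~\ref{thm:main}(iii), with their natural
filtration. Let $w_i>0$ be predictable and satisfy, for a constant $M$,
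\begin{equation}\label{eq:weights}
 |w_i-1|\le M\,\frac{\log(i+1)}{\sqrt i}\qquad\text{for all }i\ge1.
\end{equation}
Run \eqref{eq:update} with the scales $s_i=\sigma\sqrt{r_i}/w_i$. There are
constants $C$ and $n_0$, depending only on $M$, $c$, $\delta$, and the law of
$X_1$, such that for each $n\ge n_0$ and each $m$ with $|m-\mu|\le L/\sqrt n$,
with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:decision}
\begin{aligned}
 m\le m_n^*-CL^5/n\quad&\Longrightarrow\quad p_n(m)=1,\\
 m\ge m_n^*+CL^5/n\quad&\Longrightarrow\quad p_n(m)\le\Phi(-L^2/2).
\end{aligned}
\end{equation}
\end{proposition}

\textit{Proof sketch.}
The $z$-test rejects when the walk $T_t=\sum_{i\le t}(X_i-m)/\sigma-z\sqrt n$
ends above zero. Stop at the first time $\tau$ at which $|q_\tau|\ge L^2$ or
only about $L^6$ rounds remain. Until then Lemma~\ref{lem:step}(a) applies,
and it gives $\sqrt{n-\tau}\,q_\tau=T_\tau+O(L^5)$. The rest of the walk
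contributes $O(L\sqrt{n-\tau})$, so
\[
 T_n=\sqrt{n-\tau}\,\{q_\tau+O(L)\}+O(L^5).
\]
Unless $T_n=O(L^5)$, the quantile has therefore left the band on the side
given by the sign of $T_n$. By Lemma~\ref{lem:step}(b), it can afterwards move
toward zero by no more than the sum of its linearized steps. These steps are
$O(r_i^{-1/2})$ and nearly centered, so their partial sums are $O(L^{3/2})$,
too small to undo a lead of $L^2$. On the positive side,
Lemma~\ref{lem:step}(c) then turns one favorable late observation into exact
rejection. Appendix~\ref{proof:decision} supplies the details.

\section{Conclusion}
\label{sec:conclusion}

GE-betting needs to imitate the Gaussian test only while the outcome of that
test is in doubt. During this period the normal quantile of wealth is
polylogarithmic, and the imitation is easy to verify. Afterwards the shape of
$\Phi$ protects the decision. This division gives both the short proof and the
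$O(\log^5n/n)$ endpoint error. We have not optimized the power of the
logarithm or the sample size at which the bounds take effect. We also do not
treat the separate results of \citet{martinez2026} on large deviations and
sampling without replacement.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{proof:step}

\begin{proof}
Put
\[
 g(h)=\frac{\Phi(q+h)-\Phi(q)}{\phi(q)}=\int_0^he^{-qt-t^2/2}\,dt.
\]
In (a), for $|t|\le1/B$ the integrand is at least $e^{-3/2}>1/5$ and equals
$1-qt+O(B^2t^2)$. The first fact gives an $h$ with $|h|\le5|a|$ and $g(h)=a$,
that is, $p'=\Phi(q+h)\in(0,1)$. The second gives $a=h-qh^2/2+O(B^2|a|^3)$.
Thus $h=a+O(Ba^2)$, so $qh^2=qa^2+O(B^2|a|^3)$, and (a) follows. Part (b)
holds because $\Phi$ is concave on $[0,\infty)$ and convex on $(-\infty,0]$.
Part (c) holds because
$\{1-\Phi(q)\}/\phi(q)=g(\infty)\le\int_0^\infty e^{-qt}\,dt=1/q$.
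\end{proof}

\subsection{Proof of Proposition~\ref{prop:decision}}
\label{proof:decision}

\begin{proof}
We take $n$ large throughout. The implied constants, and how large $n$ must
be, depend only on $M$, $c$, $\delta$, and the law of $X_1$. Put
\[
 Y_i=\frac{X_i-m}\sigma,\qquad T_t=\sum_{i\le t}Y_i-z\sqrt n,\qquad
 q_t=\Phi^{-1}(p_t)\in[-\infty,\infty].
\]
Then $T_0=\sqrt n\,q_0$ and $T_n=n(m_n^*-m)/\sigma$. For $i\le n$, the
hypotheses give
\begin{equation}\label{eq:moments}
 |Y_i|+w_i=O(1),\qquad w_i-1=O(L/\sqrt i),\qquad
 \E_{i-1}Y_i=O(L/\sqrt n),\qquad \E_{i-1}Y_i^2=1+O(L^2/n).
\end{equation}
When $0<p_{i-1}<1$, the update \eqref{eq:update} reads
\begin{equation}\label{eq:tangent}
 p_i=\min\{1,\;\Phi(q_{i-1})+\phi(q_{i-1})a_i\},\qquad
 a_i=\theta_i\,\frac{w_iY_i}{\sqrt{r_i}},
\end{equation}
where $\theta_i=b_is_i/\gamma(p_{i-1})\in[0,1]$ is predictable and equals one
unless the cap binds. Set $\theta_i=a_i=0$ when $p_{i-1}\in\{0,1\}$. Finally,
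define
\[
 B=L^2,\qquad k=\lceil B^3\rceil,\qquad
 \tau=\min\{t\ge0:|q_t|\ge B\text{ or }t=n-k\}.
\]
The argument has three steps, each using Lemma~\ref{lem:azuma} once.
\begin{itemize}
\item \textit{Step 1: before the exit.} The rescaled quantile follows the walk
$T$.
\item \textit{Step 2: at the exit.} The sign of $T_n$ determines the side on
which the quantile leaves the band.
\item \textit{Step 3: after the exit.} That side determines the decision.
\end{itemize}

\paragraph{Step 1: before the exit.}
On the event $\{i\le\tau\}\in\mathcal F_{i-1}$ we have $|q_{i-1}|<B$ and
$r_i>B^3$. Lemma~\ref{lem:step}(a) with $a=-1/(5B)$ shows that
$\gamma(p_{i-1})<5Bp_{i-1}$. Hence
$\gamma(p_{i-1})/s_i=O(B^{-1/2})\,p_{i-1}\le c\,p_{i-1}$, and so $\theta_i=1$.
Since $a_i=O(B^{-3/2})$, the same lemma applies to \eqref{eq:tangent} and
gives
\[
 q_i=q_{i-1}+\frac{w_iY_i}{\sqrt{r_i}}+\frac{q_{i-1}w_i^2Y_i^2}{2r_i}
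 +O(B^2r_i^{-3/2}).
\]
Multiplying by $\sqrt{r_i-1}=\sqrt{r_i}-1/(2\sqrt{r_i})+O(r_i^{-3/2})$, we get
\begin{equation}\label{eq:increment}
 D_i:=\sqrt{r_i-1}\,q_i-\sqrt{r_i}\,q_{i-1}-Y_i
 =(w_i-1)Y_i+\frac{q_{i-1}}{2\sqrt{r_i}}(w_i^2Y_i^2-1)
 +O\left(\frac{B^2}{r_i}\right).
\end{equation}
Set $D_i=0$ for $i>\tau$, and write $\nu_i=\min(i,r_i)$. By
\eqref{eq:moments}, $\E_{i-1}(w_i^2Y_i^2-1)=O(L/\sqrt i)$. Bounding the three
terms in \eqref{eq:increment}, and using $B\le\sqrt{r_i}$ for $i\le\tau$, we
obtain for every $i\le n$
\[
 D_i=O\left(\frac B{\sqrt{\nu_i}}\right),\qquad
 \E_{i-1}D_i
 =O\left(\frac{L^2}{\sqrt{in}}+\frac{BL}{\sqrt{ir_i}}+\frac{B^2}{r_i}\right)
 =O\left(\frac{B^2}{\nu_i}\right).
\]
The sum of the $D_i$ telescopes, and $\sum_{i\le n}1/\nu_i=O(L)$. On the event
of Lemma~\ref{lem:azuma}, therefore,
\begin{equation}\label{eq:tracking}
 \sqrt{n-\tau}\,q_\tau-T_\tau=\sum_{i\le n}D_i=O(B^2L+BL^{3/2})=O(L^5).
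\end{equation}

\paragraph{Step 2: at the exit.}
By \eqref{eq:moments}, Lemma~\ref{lem:azuma} applied to the $Y_i$ gives
$T_n-T_\tau=O(L\sqrt{n-\tau})$. Since $L=o(B)$, this and \eqref{eq:tracking}
yield
\[
 |T_n-\sqrt{n-\tau}\,q_\tau|\le B\sqrt{n-\tau}+C_1L^5
\]
for a constant $C_1$. If $q_\tau\ge B$, it follows that $T_n\ge-C_1L^5$. If
$q_\tau\le-B$, it follows that $T_n\le C_1L^5$. Otherwise $n-\tau=k$, and
$|T_n|\le2B\sqrt k+C_1L^5<(C_1+3)L^5$. Take $C=\sigma(C_1+3)$ and recall that
$T_n=n(m_n^*-m)/\sigma$. The three cases show that
\begin{equation}\label{eq:side}
 m\le m_n^*-CL^5/n\ \Longrightarrow\ q_\tau\ge B,\qquad
 m\ge m_n^*+CL^5/n\ \Longrightarrow\ q_\tau\le-B.
\end{equation}

\paragraph{Step 3: after the exit.}
In every round, $a_i=O(r_i^{-1/2})$ and $\E_{i-1}a_i=O(L/\sqrt{nr_i})$. By
Lemma~\ref{lem:azuma}, all block sums of the $a_i$ are $O(L^{3/2})=o(B)$.
Hence
\[
 x_t:=q_\tau+\sum_{\tau<i\le t}a_i
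 \qquad\text{satisfies}\qquad |x_t-q_\tau|\le B/2
 \quad\text{for }\tau\le t\le n.
\]
Suppose that $q_\tau\le-B$. We show by induction that $q_t\le x_t$ for all
$t\ge\tau$, starting from equality at $t=\tau$. If $p_{t-1}=0$, then
$q_t=-\infty$. Otherwise $q_{t-1}\le x_{t-1}<0$ and $q_{t-1}+a_t\le x_t<0$, so
Lemma~\ref{lem:step}(b) gives $q_t\le q_{t-1}+a_t\le x_t$. In particular,
$p_n\le\Phi(-B/2)$.

Suppose instead that $q_\tau\ge B$. The same induction, with the inequalities
reversed and the absorbing state $1$ in place of $0$, gives
$q_t\ge x_t\ge B/2$ for all $t\ge\tau$. To see that wealth reaches one, use
$\sigma>0$ to fix $\eta>0$ with $\pi=\Pb\{X_1\ge\mu+2\eta\}>0$. Except with
probability at most $(1-\pi)^{\lfloor B\rfloor}$, some round $i$ with
$r_i\le B$ has $X_i-m\ge\eta$. This round comes after $\tau$, so
$q_{i-1}\ge B/2$, and \eqref{eq:moments} gives $w_i\ge1/2$. We may assume that
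$p_{i-1}<1$. If the cap does not bind, then
\[
 a_i\ge\frac{\eta}{2\sigma\sqrt B}\ge\frac2B\ge\frac1{q_{i-1}},
\]
and $p_i=1$ by Lemma~\ref{lem:step}(c). If the cap binds, then
$b_i(X_i-m)\ge c\eta/2\ge\Phi(-B/2)\ge1-p_{i-1}$, and again $p_i=1$. Thus
$p_n=1$.

Together with \eqref{eq:side}, these two cases prove \eqref{eq:decision}. The
events that we discarded have total probability at most
$6n^2e^{-L^2/8}+(1-\pi)^{\lfloor L^2\rfloor}\le n^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

\begin{proof}
Step 1 proves (i) and (ii). Steps 2 and 3 deduce (iii) from
Proposition~\ref{prop:decision}.

\paragraph{Step 1: geometry and coverage.}
Fix $x\in[0,1]$ and $s>0$. One round of \eqref{eq:update} is the map
\[
 F(p,m)=\min\{1,\;p+(x-m)b(p,m)\},\qquad b(p,m)=\min\{\gamma(p)/s,\;cp/m\}.
\]
It takes values in $[0,1]$, with $F(0,m)=0$ and $F(1,m)=1$. Since
$\gamma'=-\Phi^{-1}$ is decreasing, $b$ is concave in $p$. If $x\ge m$, then
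$F(\cdot,m)$ is concave and maximal at $p=1$. If $x<m$, the truncation is
inactive, so $F(\cdot,m)$ is convex and minimal at $p=0$. In both cases $F$ is
nondecreasing in $p$.

Next consider $(x-m)b(p,m)$ as a function of $m$. On $[0,x]$ it is a product
of two nonnegative nonincreasing functions. On $(x,1]$ it equals
$-\min\{(m-x)\gamma(p)/s,\;cp(1-x/m)\}$, which is nonpositive and
nonincreasing. Hence $F$ is nonincreasing in $m$. By induction, $p_n^+(m)$ is
nonincreasing in $m$, and by reflection $p_n^-(m)$ is nondecreasing. This
proves (i).

At $m=\mu$, the bet $b_i$ is predictable, and it is bounded because
$\widehat v_{i-1}\ge1/(4i)$. Thus $\E_{i-1}p_i\le p_{i-1}$, and
\[
 \Pb\{p_n^\pm(\mu)\ge1\}\le\Pb\{p_n^\pm(\mu)\ge U_\pm\}
 =\E p_n^\pm(\mu)\le\delta/2.
\]
Adding the bounds for the two signs proves (ii).

\paragraph{Step 2: the variance estimator.}
Assume now that the data are iid, and put $\epsilon_t=\sqrt{\log(t+1)/t}$. By
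the Azuma--Hoeffding inequality and Borel--Cantelli, almost surely
\begin{equation}\label{eq:averages}
 \bar X_t=\mu+O(\epsilon_t),\qquad
 \frac1t\sum_{j\le t}(X_j-\mu)^2=\sigma^2+O(\epsilon_t).
\end{equation}
Also,
$|(X_j-\widehat\mu_{j-1})^2-(X_j-\mu)^2|\le2|\widehat\mu_{j-1}-\mu|
=O(\epsilon_j)$ and $\sum_{j\le t}\epsilon_j\le2t\epsilon_t$. Hence
$\widehat v_t=\sigma^2+O(\epsilon_t)$ almost surely. Let $\Omega_M$ be the
event that $w_i=\sigma/\sqrt{\widehat v_{i-1}}$ satisfies \eqref{eq:weights}.
We have shown that $\bigcup_{M\in\mathbb N}\Omega_M$ has probability one, so
it suffices to prove (iii) almost surely on each $\Omega_M$.

Fix $M$, and replace $w_i$ by $1$ at every index where the inequality in
\eqref{eq:weights} fails. The modified weights are predictable and satisfy
\eqref{eq:weights} on every path, so Proposition~\ref{prop:decision} applies
to them. On $\Omega_M$ they produce the original wealth for every $n$ and $m$.

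\paragraph{Step 3: the endpoints.}
There are $O(n)$ multiples of $1/n$ within $L/\sqrt n$ of $\mu$. By a union
bound and Borel--Cantelli, almost surely on $\Omega_M$ the implications
\eqref{eq:decision} hold at all of them for all large $n$. By
\eqref{eq:averages}, $m_n^*-\mu=o(L/\sqrt n)$, so these multiples eventually
include the neighbors of $m_n^*\pm CL^5/n$. Put $\rho_n=(CL^5+1)/n$. Since
$p_n^+$ is nonincreasing,
\[
 p_n^+(m)=1\ \text{ for all }m\le m_n^*-\rho_n,\qquad
 p_n^+(m)\le\Phi(-L^2/2)\ \text{ for all }m\ge m_n^*+\rho_n.
\]
After enlarging $C$ if necessary, the reflected data give the mirror statement
for $p_n^-$ around $\bar X_n+\sigma z/\sqrt n$. Therefore, for all large $n$
and all thresholds with $\Phi(-L^2/2)<u_\pm\le1$,
\[
 \left\{m:|m-\bar X_n|\le\frac{\sigma z}{\sqrt n}-\rho_n\right\}
 \subseteq\mathcal I_n(u_+,u_-)\subseteq
 \left\{m:|m-\bar X_n|\le\frac{\sigma z}{\sqrt n}+\rho_n\right\}.
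\]
The set on the left is eventually nonempty because $z>0$. Taking $u_\pm=1$
proves (iii) for $\mathcal I_n$. Finally,
$\Pb\{U_\pm\le\Phi(-L^2/2)\}=\Phi(-L^2/2)$ is summable in $n$. The uniform
thresholds thus exceed $\Phi(-L^2/2)$ eventually, almost surely, which proves
(iii) for $\mathcal I_n(U_+,U_-)$.
\end{proof}

\end{document}
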